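# Exact equivalence and uniform asymptotics for unitary matrix models with totally positive weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K\times K$ Toeplitz determinants with a rational totally positive symbol. These are unitary matrix models with any number of characteristic polynomial insertions and, in general, a complex potential. In the gapped phase, where one explicit equation has a solution in the upper half-plane, the determinant equals an elementary product times a Fredholm determinant. We expand the latter to all orders in a single explicit parameter $\Lambda$. For $\Lambda$ bounded away from zero, the errors are uniform in the symbol and in $K$. For the Schur measure with finitely many positive parameters, we determine $\mathrm{Prob}(\lambda_1\le K)$ up to an absolute constant factor, for all parameters and all $K\ge1$. For limiting parameter profiles with a regular edge, the phase transition is of third order. This includes the model with unequal exponents for which Santilli and Tierz reported a second order transition.

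## 1. Introduction

Unitary matrix integrals are common ground for lattice gauge theory, random partitions and growth models. Most of their large rank theory reads the integrand as a probability density. The integrals that come from random partitions, however, usually have a complex weight.

Let $t_1,\dots,t_{N_1}$ and $t'_1,\dots,t'_{N_2}$ be positive, with $N_1,N_2\ge1$ and $t_it'_j<1$. The Schur measure [Ok] gives a partition $\lambda$ the probability $\mathfrak s_\lambda(\underline t)\mathfrak s_\lambda(\underline t')\prod(1-t_it'_j)$. Its first row has the law of the last passage time with independent geometric weights of ratios $t_it_j'$ [BR]. Write $D_K(\sigma)=\det(\sigma_{j-k})_{j,k=1}^K$, where $\sigma_j$ are the Fourier coefficients of $\sigma$. Gessel's identity [Ge] reads

$$\mathrm{Prob}(\lambda_1\le K)=D_K(\sigma_E)\prod_{i,j}(1-t_it'_j),\qquad \sigma_E(z)=\prod_i(1+t_iz)\prod_j(1+t'_j/z).\tag{1.1}$$

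When all parameters are equal, this is also a Meixner ensemble with a hard wall, which has a third order phase transition [CP]. Santilli and Tierz [ST] solved the saddle point equations of (1.1) on the unit circle. For $N_1\ne N_2$ they found a second order transition, at a different coupling. Equal partition functions have equal free energies, so something must replace the analysis on the circle.

We find the replacement for all rational totally positive symbols, a class that contains $\sigma_E$ and its analogues with poles. Suppose an explicit equation has a solution $w$ in the upper half-plane. We define from $w$ an elementary product $\mathcal Z(w)$ and a number $\Lambda>0$. If $\Lambda\ge\Lambda_*>0$, then

$$D_K(\sigma)=\mathcal Z(w)\,\Lambda^{-1/12}\exp\big(\zeta'(-1)+O(\Lambda^{-2})\big),\tag{1.2}$$

and the implied constant depends only on $\Lambda_*$. Theorem 2.4 continues this expansion to all orders. It needs no scaling limit and no regularity or separation of the parameters.

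For the Schur measure we also cover the remaining range. Theorem 3.2 states that, for all parameters as above and all $K\ge1$,

$$C^{-1}\le \mathrm{Prob}(\lambda_1\le K)\,e^{\mathcal I}\,(1+\Lambda)^{1/12}\le C,\tag{1.3}$$

with $\mathcal I$ explicit and $C$ absolute. Corollary 3.3 gives a third order transition for limiting profiles with a regular edge, and removes the discrepancy of [ST].

For equal parameters, the lower tail was given in variational form by Johansson [Jo] and explicitly by Colomo and Pronko [CP]. Byun, Charlier, Moreillon and Simm [BCMS] recently reached the constant term in the proportional scaling. They use the Jacobi ensemble, which is not available for unequal parameters. In the inhomogeneous exponential model, Emrah and Janjigian [EJ] found the upper tail and predicted the speed $N^2$ for the lower one. General spherical integrals have a variational limit [GZ]. Expansions to all orders are known for off-critical one-cut potentials that are real [BG] or complex polynomials [GKL]. The constant $\zeta'(-1)$ is the one in the Tracy–Widom tail [DIK, BBD].

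Our starting point is an exact identity, a gapped counterpart of the Borodin–Okounkov formula [BO]. Its kernel $1/(s+u)$ is familiar from KdV tau functions [TW], and its last step is Day's formula [Da]. The use of moments at the endpoints follows [ACKM]. The multiplier in Lemma 2.2 is a device of Robertson [Ro], and Appendix A uses rational functions with real critical points, as in [EG].

Unless stated otherwise, $c$ and $C$ are positive absolute constants.

## 2. Totally positive ensembles on the unit circle

### 2.1. Prologue: the endpoint equation

Let $\sigma$ be rational, with $\sigma(1)>0$, zeros in $[-\infty,0]$ and poles in $[0,\infty]\setminus\{1\}$. These are the rational symbols whose Toeplitz minors are all nonnegative [Ed]. For $K\ge1$ write, without cancellations,

$$z^{-K}\sigma(z)=\sigma(1)\prod_{k=1}^{2n}\ell_k(z)^{\epsilon_k},\qquad \ell_k(z)=1+a_k(z-1),\quad\epsilon_k=\pm1,\quad\sum_k\epsilon_k=-2K.\tag{2.1}$$

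The last condition fixes the number of constant factors. The factors fall into three classes: *outer poles* ($\epsilon_k=-1$, $a_k\le0$), *zeros* ($\epsilon_k=1$, $0\le a_k\le1$) and *inner poles* ($\epsilon_k=-1$, $a_k\ge1$).

For $w=re^{i\phi}$ with $0<\phi<\pi$, set

$$\theta_k=\arg\ell_k(w),\qquad s_k=\epsilon_ke^{i\theta_k},\qquad x_k=s_k^2,\qquad p_m=\sum_ks_k^m\quad(m\text{ odd}),$$

$$\mathcal Z(w)=\Big(\frac{\sin\phi}{2}\Big)^{K^2}|\sigma(w)|^K\prod_{k<l}\Big(\cos\frac{\theta_k-\theta_l}{2}\Big)^{-\epsilon_k\epsilon_l}.\tag{2.2}$$

We call $w$ an *endpoint* if $p_1=0$, and we then put $\Lambda=|p_3|/16$.

With $w'=1/(1-w)$ we have $\theta_k=\arg(w'-a_k)-\arg w'$. Hence three diameters cut the unit circle into six open arcs, in such a way that the three classes of points $s_k$ lie in three alternate arcs. We call a nonempty configuration of $2n$ points *balanced* if it has this property and $p_1=0$.

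Projecting $p_1=0$ on the bisector of each of the three arcs shows that each class is smaller than the other two together. Up to rotation, every balanced configuration comes from some $\sigma,K,w$ with all $a_k\neq0,1$: put the diameters along $1,w',w'-1$.

Let $\upsilon=dw/(2i\operatorname{Im}w)$. Then $d\log\ell_k(w)=\upsilon(1-s_k^{-2})$, so a change of $w$ moves the $x_k$ by a Möbius map. Using $\tan\frac\vartheta2\sin\vartheta=1-\cos\vartheta$ and $\sum\epsilon_k=-2K$, we obtain

$$d\log\mathcal Z=\tfrac12\operatorname{Re}(\upsilon\,\bar p_1^{\,2}),\qquad dp_1=\tfrac12\bar\upsilon\,p_3\quad\text{at }p_1=0.\tag{2.3}$$

**Lemma 2.1.** *There is at most one endpoint. One exists if each class is smaller than the other two together and no real $a\notin\{a_k\}$ satisfies*
$$\sum_k\epsilon_k\operatorname{sgn}(a-a_k)=0=\sum_k\frac{\epsilon_k}{|a-a_k|}.$$

*Proof.* The equation for $w'$ is $p(w'):=\sum\epsilon_k(w'-a_k)/|w'-a_k|=0$. Suppose it has two solutions $w_1\neq w_2$. Then $\sum\epsilon_kf(a_k)=0$ for every
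$$f(a)=\frac{L_1(a)}{|a-w_1|}-\frac{L_2(a)}{|a-w_2|}$$
with $L_1,L_2$ real and affine. Choose $(L_1,L_2)\ne0$ so that $f$ vanishes at $\infty$ and at two points separating the classes.

The zeros of $f$ on the projective line are zeros of the nonzero quartic $L_1^2|a-w_2|^2-L_2^2|a-w_1|^2$. Their number is odd, because $f$ is antiperiodic. So $f$ has only these three zeros, all simple. Then $\epsilon_kf(a_k)$ has constant sign, a contradiction.

For existence, follow $p$ just above the real axis. Its real part is close to $\sum\epsilon_k\operatorname{sgn}(a-a_k)$, which changes sign once in each class. Along each of these changes, $\operatorname{Im}p=\operatorname{Im}w'\sum\epsilon_k/|w'-a_k|$ has the sign $\epsilon_k$ of that class, by hypothesis. So $\arg p$ changes by $-3\pi$. A large semicircle adds $\pi$, and the total is nonzero. ∎

Define
$$\Pi(s)=\prod_k(s_k-s),\qquad B(s)=\frac{\Pi(s)}{\Pi(-s)}=e^{-\Phi(s)},\qquad \Phi(s)=2\sum_{m\text{ odd}}\frac{\bar p_m}{m}s^m\quad(|s|<1).$$
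Then $B(-s)=1/B(s)$ and $B(1/\bar s)=\overline{B(s)}$. Let $\tau_1,\tau_2,\tau_3$ be the directions of the three diameters. Let $q(e^{i\vartheta})=\pm\prod_j\sin(\vartheta-\tau_j)$, with the sign that makes every $q(s_k)$ positive.

**Lemma 2.2.** *For a balanced configuration, $\Lambda>0$ and all critical values of $B$ are real or infinite. Moreover*
$$\sum_kq(s_k)\le4\Lambda,\qquad|p_m|\le Cm^3\Lambda.\tag{2.4}$$
*In particular, $|\sum_kf(s_k)|\le C\Lambda\|f\|_{C^5}$ for every odd function $f$ on the circle.*

*Proof.* The function $q(s)\,s\,\Phi'(s)$ is a rational function $Q$ of $x=s^2$. It is imaginary on the circle, and it is regular at $0$ and $\infty$ because $p_1=0$. Comparing poles gives
$$Q(x)=i\operatorname{Im}Q(0)+\sum_kq(s_k)\frac{x_k+x}{x_k-x},\qquad|Q(0)|=4\Lambda.\tag{2.5}$$
So $\operatorname{Re}Q>0$ in the disc. Thus $\Lambda>0$, and the critical points of $B$ lie at $0$, at $\infty$ or on the circle, where $B$ is real. The Taylor coefficients of $Q$ are at most $8\Lambda$ in modulus, and those of $1/q$ are $O(m^2)$. This gives (2.4). The last claim follows by Fourier expansion. ∎

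### 2.2. Exact equivalence

Let $\omega=e^{2\pi i/3}$ and $\Gamma_0=\{s^3>0\}$. The points $s_k$ may be rotated by a common phase. Consider three disjoint, simple, piecewise smooth curves $\gamma_0,\gamma_1,\gamma_2$ in $\mathbb C^*$, oriented from $0$ to $\infty$. We call their union $\Gamma$ *adapted* if:

- $\gamma_j$ coincides with $\omega^j\mathbb R_+$ near both ends and has no net change of argument;
- $\Gamma\cap(-\Gamma)=\emptyset$;
- each component $\Sigma_j\supset\gamma_j$ of $\mathbb C^*\setminus(-\Gamma)$ contains one class of the points.

Appendix A constructs an adapted contour for every balanced configuration. With $\Gamma_\eta=\Gamma\cap\{\eta\le|s|\le1/\eta\}$, define
$$\mathcal D_\eta[B]=\sum_{m\ge0}\frac1{m!}\int_{\Gamma_\eta^m}\det\Big[\frac1{u_j+u_k}\Big]\prod_{j=1}^mB(u_j)\frac{du_j}{2\pi}.$$

For small $\eta$, $\mathcal D_\eta[1]$ can be computed on $\Gamma_0$. Indeed, the squares of the three curves are disjoint arcs crossing an annulus without winding. They are therefore isotopic to radial segments with endpoints fixed, and Cauchy's theorem applies.

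**Proposition 2.3.** *If $\Gamma$ is adapted, then $\mathcal T=\lim_{\eta\to0}\mathcal D_\eta[B]/\mathcal D_\eta[1]$ exists, and*
$$D_K(\sigma)=|\mathcal T|\,\mathcal Z(w).$$
*For a balanced configuration, $\mathcal T\ne0$.*

*Proof.* **Step 1: the resolvent.** Let $A_j(x)=\prod_{s_k\in\Sigma_j}(x_k-x)$ and $A=A_0A_1A_2$. Let $\mathcal V$ be the space of triples $F=(F_0,F_1,F_2)$ of polynomials of degree at most $n$, with sum zero and $A_j\mid F_j$. For $F,G\in\mathcal V$, the polynomial $F\wedge G=F_jG_{j+1}-F_{j+1}G_j$ does not depend on $j$ (mod 3). It therefore equals $JA$ for a constant $J$.

On $\Sigma_j$ put $\rho(s)=(-1)^j\sqrt s$, with $\arg s=2\pi j/3$ at the start of $\gamma_j$. Then
$$\psi_F(s)=\rho(s)F_j(s^2)/\Pi(s),\qquad s\in\Sigma_j,$$
is holomorphic off $-\Gamma$. The relation $\sum F_j=0$ gives it the jump
$$\psi_F^+(s)-\psi_F^-(s)=-iB(-s)\psi_F(-s),\qquad s\in-\Gamma,\tag{2.6}$$
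where $+$ denotes the left side. If $J\neq0$, define
$$g_B(a,b)=\frac{2i}{J}\,\frac{\psi_F(a)\psi_G(b)-\psi_G(a)\psi_F(b)}{a^2-b^2}.\tag{2.7}$$
In the variable $a$, this function has the jump (2.6) and a single pole, at $-b$, with residue $1$. It is $O(|a|^{1/2})$ at $0$ and $O(|a|^{-3/2})$ at $\infty$. Cauchy's formula gives
$$g_B(a,b)+\frac1{2\pi}\int_\Gamma\frac{B(u)g_B(u,b)}{a+u}\,du=\frac1{a+b}.\tag{2.8}$$
This holds first for $b\notin\pm\Gamma$, and then for $b\in\Gamma$ by continuity.

For $B=1$ the triples are constant. With $v_0=(1,0)$, $v_1=(0,1)$ and $v_2=(-1,-1)$, we get
$$g_1(a,b)=2i\rho(a)\rho(b)\frac{v_j\wedge v_l}{a^2-b^2},\qquad a\in\Sigma_j,\ b\in\Sigma_l.$$

**Step 2: finite sections.** Let $\mathsf Hf(s)=\frac1{2\pi}\int f(u)\,du/(s+u)$. On $L^2(\Gamma_0)$, in the variable $\log|s|$, this is a circulant matrix of convolutions with Schwartz functions. For $|\alpha|<\pi$,
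$$\int_0^\infty\frac{y^{i\xi-1/2}\,dy}{1+e^{i\alpha}y}=\frac{\pi e^{-i\alpha(1/2+i\xi)}}{\cosh\pi\xi}.$$
So $\mathsf H$ is unitarily equivalent to multiplication by
$$\frac{1+2\cos\frac{2\pi}3(\frac12+m+i\xi)}{2\cosh\pi\xi},\qquad m=0,1,2,\quad\xi\in\mathbb R.$$
The real part is positive for $m=0,2$, and it equals $-1/(2\cosh\frac{\pi\xi}3)$ for $m=1$. Hence
$$\operatorname{Re}\mathsf H\ge-\tfrac12\quad\text{on }L^2(\Gamma_0).\tag{2.9}$$

On $L^2(\Gamma)$, $\mathsf H$ is a Hilbert–Schmidt perturbation of its compression to the straight ends. If $(1+\mathsf H)f=0$, pairing with $g_1(\cdot,b)$ and using (2.8) gives $\mathsf Hf=0$, so $f=0$. Thus $1+\mathsf H$ is invertible. By (2.9) and compactness, the inverses of its compressions to $\Gamma_\eta$ converge strongly to its inverse. The resolvent kernels $g_1^\eta$ of these compressions therefore converge to $g_1$, locally uniformly off $-\Gamma$.

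**Step 3: reduction to a finite determinant.** Assume first that the $s_k$ are distinct. By the Cauchy determinant formula, bordering $[1/(u_i+u_j)]$ with rows $s_1,\dots,s_n$ and columns $s_{n+1},\dots,s_{2n}$ multiplies its determinant by $\prod_jB(u_j)\det[1/(s_k+s_l)]_{k\le n<l}$. Fredholm's formula for minors then gives
$$\frac{\mathcal D_\eta[B]}{\mathcal D_\eta[1]}=\frac{\det[g_1^\eta(s_k,s_l)]_{k\le n<l}}{\det[1/(s_k+s_l)]_{k\le n<l}}.$$
So the limit exists. By holomorphy in the $s_k$, it also exists when points coincide.

Put $v^{(k)}=v_j$ for $s_k\in\Sigma_j$. Let $V$ be the $2n\times2n$ matrix whose $k$-th row is $v^{(k)}\otimes(1,x_k,\dots,x_k^{n-1})$. Pass to the Lagrange basis at $x_{n+1},\dots,x_{2n}$ in both blocks and take a Schur complement. This gives
$$\det\Big[\frac{v^{(k)}\wedge v^{(l)}}{x_k-x_l}\Big]_{k\le n<l}=\pm\frac{\det V}{\prod_{k\le n<l}(x_k-x_l)}.$$
Let $\Delta$ denote the Vandermonde product. Up to a locally constant factor of modulus one,
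$$\mathcal T=\frac{\det V}{\Delta(x)}\prod_{k,l}(s_k+s_l)^{1/2}.\tag{2.10}$$
From now on we use (2.10) to define $\mathcal T$ for every $w$.

**Step 4: identification.** Permuting $v_0,v_1,v_2$ does not change $|\det V|$, so we may attach $v_0$ to the zeros and $v_2$ to the inner poles. Laplace's expansion gives
$$\frac{\det V}{\Delta(x)}=\pm\sum_S\ \prod_{k\in S,\,l\notin S}(x_k-x_l)^{-1},$$
where $S$ consists of all the zeros and $K$ inner poles. By residues, the sum equals $\pm\mathcal J/\prod_{\epsilon_k=1,\,\epsilon_l=-1}(x_k-x_l)$, where
$$\mathcal J=\frac1{K!}\oint\Delta(y)^2\prod_{j=1}^K\Big(\prod_k(y_j-x_k)^{\epsilon_k}\Big)\frac{dy_j}{2\pi i}$$
and the contours surround the inner poles. Therefore
$$|\mathcal T|=4^{K^2}|\mathcal J|\prod_{k<l}\Big(\cos\frac{\theta_k-\theta_l}2\Big)^{\epsilon_k\epsilon_l}.$$

In Heine's integral for $D_K$, shrink the contours around the inner poles and substitute $y=(z-w)/(z-\bar w)$. Since $\ell_k(z)=\overline{\ell_k(w)}\,(x_k-y)/(1-y)$, we find $D_K=(2\sin\phi)^{K^2}|\sigma(w)|^K|\mathcal J|$. This proves the identity.

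Finally, realize a balanced configuration with all $a_k\ne0,1$. Write $\sigma=z^{-p}\sigma_+(z)\sigma_-(1/z)$, where $\sigma_+$ carries the zeros and the outer poles. The inequalities between the classes show that $p$ lies between $0$ and the number of zeros. By Cauchy–Binet, $D_K$ is a positive multiple of a sum of nonnegative terms $\mathfrak s_{\lambda+(p^K)}(\sigma_+)\,\mathfrak s_\lambda(\sigma_-)$. The term $\lambda=\emptyset$ is at least $\mathfrak s_{(K^p)}$ evaluated at the numbers $a_k/(1-a_k)$ of the zeros. It is therefore positive. ∎

### 2.3. Uniform expansion

**Theorem 2.4.** *For every $L\ge1$ and $\Lambda_*>0$ there is a constant $C(L,\Lambda_*)$ with the following property. If $\sigma$ and $K$ are as in (2.1) and have an endpoint $w$ with $\Lambda\ge\Lambda_*$, then*
$$\Big|\log\frac{D_K(\sigma)}{\mathcal Z(w)}+\frac{\log\Lambda}{12}-\zeta'(-1)-\sum_{g=1}^{L-1}\frac{P_g}{\Lambda^{2g}}\Big|\le\frac{C(L,\Lambda_*)}{\Lambda^{2L}}.$$
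*Here $P_g$ is a universal polynomial in the real and imaginary parts of $p_5/\Lambda,\dots,p_{6g+3}/\Lambda$, computed after a rotation that makes $p_3>0$.*

The $P_g$ are bounded, by (2.4). Appendix B proves the theorem for large $\Lambda$, and Appendix C proves it for $\Lambda$ in a compact subset of $(0,\infty)$.

As an example take $\sigma=(1+z)^M(1+1/z)^M$ and $K=M$. Then $w=\omega$, $\Lambda=3M/8$ and $\mathcal Z(w)=(3^{9/2}2^{-6})^{M^2}$. The Böttcher–Silbermann formula [BS] and the asymptotics of the Barnes function $\mathrm G$ give
$$D_M=\frac{\mathrm G(M+1)^3\,\mathrm G(3M+1)}{\mathrm G(2M+1)^3}\sim\mathcal Z(w)\,e^{\zeta'(-1)}\Lambda^{-1/12}.\tag{2.11}$$
This case will fix the constants. Already for $M=1$ the two sides are $2$ and $2.016\ldots$

Uniformity also allows limits. Factors $e^{\gamma z+\gamma'/z}$ with $\gamma,\gamma'\ge0$, and Edrei's infinite products [Ed], are limits of rational symbols along which $p_m(w)$ and $\mathcal Z(w)$ converge locally uniformly. By (2.3), an endpoint with $\Lambda>0$ is a limit of endpoints. The theorem therefore holds for these symbols too, with the limiting values of $p_m$ and $\mathcal Z$.

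## 3. Random partitions

### 3.1. The free energy

For $\sigma_E$, the zeros in (2.1) are $1+t_iz$ and $z+t'_j$, up to positive constants. The poles are $1$ and $z$, with multiplicities $K+N_1$ and $K+N_2$. In this subsection $K>0$ may be real. The real and imaginary parts of $e^{-i\phi/2}p_1=0$ are

$$2K=\sum_i\Big[\frac{1+t_ir}{|1+t_iw|}-1\Big]+\sum_j\Big[\frac{r+t'_j}{|w+t'_j|}-1\Big],\tag{3.1}$$

$$\sum_i\Big[1-\frac{1-t_ir}{|1+t_iw|}\Big]=\sum_j\Big[1-\frac{r-t'_j}{|w+t'_j|}\Big].\tag{3.2}$$

Let $T=\max t_i$ and $T'=\max t_j'$. The function
$$\kappa(y)=\sum_i\frac{t_iy}{1-t_iy}+\sum_j\frac{t'_j}{y-t'_j},\qquad T'<y<1/T,$$
is strictly convex. It has a minimum $K_c=\kappa(y_c)$.

**Lemma 3.1.** *An endpoint exists exactly when $K<K_c$. Its argument $\phi(K)$ is analytic and increasing, and $\Lambda\ge K\cos^3(\phi/2)$. The function $\mathcal I=-\log\big[\mathcal Z(w)\prod(1-t_it'_j)\big]$ is analytic on $(0,K_c]$, and*
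$$\mathcal I(K)=-\int_K^{K_c}(u-K)\log\sin^2\frac{\phi(u)}2\,du\ \sim\ \frac{(K_c-K)^3}{6y_c^2\kappa''(y_c)}\quad\text{as }K\uparrow K_c.\tag{3.3}$$

*Proof.* Fix $\phi$. As $r$ grows, the left side of (3.2) increases from $0$ and the right side decreases to $0$, both with nonzero derivative. So (3.2) defines an analytic function $r(\phi)$, and (3.1) then defines $K(\phi)>0$. This tends to $0$ as $\phi\to0$.

Take $q(\theta)=\sin\theta\,\sin(\phi-\theta)\cos(\theta-\phi/2)$, which vanishes at the poles. Equation (3.1) says that $K\cos\frac\phi2=\sum\sin\frac{\theta_k}2\sin\frac{\phi-\theta_k}2$, summed over the zeros. Since $p_1=0$, only the third harmonic of $q$ contributes to $\sum\epsilon_kq(\theta_k)$. Hence
$$4\Lambda\ge\sum_{\rm zeros}q(\theta_k)\ge4K\cos^3\frac\phi2.\tag{3.4}$$
By (2.3), $\frac12\bar\upsilon p_3=(1+e^{i\phi})\,dK$ along the curve. So $K'(\phi)\ne0$.

Put $\chi=1+\cos\phi$. Divided by $\chi$, equation (3.2) is analytic near $(r,\chi)=(y_c,0)$, and at $\chi=0$ it reduces to $\kappa'(r)=0$. So $r=y_c+O(\chi)$ is analytic in $\chi$. Equation (3.1) then gives
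$$K=K_c-\tfrac12y_c^2\kappa''(y_c)\,\chi+O(\chi^2).$$

Set $(\tilde\theta_k,\tilde\epsilon_k)=(\theta_k,\epsilon_k)$ for the factors $1+t_iz$ and $1$. Set $(\tilde\theta_k,\tilde\epsilon_k)=(\theta_k-\pi,-\epsilon_k)$ for the factors $z+t'_j$ and $z$. In each of these two groups the $\epsilon_k$ sum to $-K$. For the factors $1+tz$ and $z+t'$, with $t,t'\ge0$, we have
$$\sin(\theta_l-\theta_k)=\frac{(1-tt')\operatorname{Im}w}{|1+tw|\,|w+t'|}.$$
Substituting in (2.2) gives
$$\mathcal I=\frac12\sum_{k,l}\tilde\epsilon_k\tilde\epsilon_l\log\cos\frac{\tilde\theta_k-\tilde\theta_l}2.\tag{3.5}$$

By (2.3), the first two derivatives in $K$ may be taken at fixed $w$. Thus $\mathcal I''=-\log\sin^2(\phi/2)=-\log(1-\chi/2)$. As $K\uparrow K_c$ all $\tilde\theta_k$ tend to $0$, and so do $\mathcal I$ and $\mathcal I'$. This proves (3.3). ∎

### 3.2. The distribution of the first row

For $K\ge K_c$ we set $\mathcal I=\Lambda=0$.

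**Theorem 3.2.** *There is an absolute constant $C$ such that, for all finite nonempty families of positive parameters with $t_it'_j<1$ and all integers $K\ge1$,*
$$C^{-1}\,\frac{e^{-\mathcal I}}{(1+\Lambda)^{1/12}}\le\mathrm{Prob}(\lambda_1\le K)\le C\,\frac{e^{-\mathcal I}}{(1+\Lambda)^{1/12}}.$$

*Proof.* We claim that there is an absolute $\Lambda_*>0$ such that
$$0<\Lambda\le\Lambda_*\quad\Longrightarrow\quad\text{all }|\tilde\theta_k|\le\pi/3\ \text{ and }\ \mathcal I\le1.\tag{3.6}$$
For small $\Lambda$, (3.4) shows that $\phi\ge5\pi/6$, and then that no $\theta_k$ lies in $[\pi/3,2\pi/3]$. Apply Lemma 2.2 to a smooth odd function equal to $1$ on $|\arg s|\le\pi/3$. The sum is twice the difference between $N_1$ and the number of zeros with $\theta_k<\pi/3$. It is an integer of size $O(\Lambda)$, so it vanishes. Since the angles are ordered, these zeros are exactly the $1+t_iz$.

Now (3.5) has the form $\sum_{k,l}f(s_k,s_l)$, for a fixed smooth $f$ that is odd in each variable. So $\mathcal I=O(\Lambda^2)$ by (2.4), which proves (3.6).

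For $\Lambda\ge\Lambda_*$ the theorem follows from Theorem 2.4 and (1.1). For $\Lambda<\Lambda_*$ we have $0\le\mathcal I\le1$, and only a constant lower bound for the probability is needed.

Increase the largest $t_i$ towards $1/T'$. The probability decreases, because the passage time is monotone in its weights. By the proof of Lemma 3.1, $\Lambda$ varies continuously, also across $K_c=K$, where $p_3\to0$.

As $TT'\to1$ we have $K_c\to\infty$, and (3.1) gives $|1+Tw|\ge1/(2K+1)$. Hence
$$\frac{T(w+T')}{1+Tw}=1-\frac{1-TT'}{1+Tw}\longrightarrow1.$$
So the angles of $1+Tz$ and $z+T'$ merge, which (3.6) forbids while $\Lambda\le\Lambda_*$. Thus $\Lambda=\Lambda_*$ at some moment. At that moment Theorem 2.4 and (3.6) bound the probability from below. ∎

### 3.3. Phase transition

**Corollary 3.3.** *Suppose that $N^{-1}\sum\delta_{t_i}\to\mu$ and $N^{-1}\sum\delta_{t'_j}\to\mu'$ weakly, where neither limit is carried by $\{0\}$. Suppose that $t_i\le T$ and $t'_j\le T'$ for fixed $T,T'$ with $TT'<1$. Form $\kappa$, $\phi$ and $\mathcal I$ with integrals against $\mu,\mu'$ in place of sums. Assume that the edge is regular, meaning that $\kappa$ has a critical point $y_c\in(T',1/T)$. If $K/N\to u>0$, then*
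$$-N^{-2}\log\mathrm{Prob}(\lambda_1\le K)\longrightarrow\mathcal I(u).$$
*The limit is analytic except at $u=\kappa(y_c)$. There it is $C^2$, and its third derivative jumps.*

*Proof.* The proof of Lemma 3.1 applies unchanged to $\mu,\mu'$. For $u<\kappa(y_c)$, the monotonicity in (3.1)–(3.2) shows that the endpoints converge. So does (3.5), divided by $N^2$. Since $\Lambda=O(N)$, Theorem 3.2 gives the limit. For $u\ge\kappa(y_c)$, use monotonicity in $K$. The regularity statement is (3.3). ∎

The $E$-model of [ST] has all parameters equal to $t<1$, and $N_{1,2}=\gamma K(1\mp v)$ with $|v|<1$. Its edge is regular, and minimizing $\kappa$ gives
$$\gamma_c=\frac{1-t^2}{2t\,\big(t+\sqrt{1-v^2}\big)},\qquad y_c=\frac{\sqrt{1+v}+t\sqrt{1-v}}{\sqrt{1-v}+t\sqrt{1+v}}.$$
This is the critical curve of the Meixner ensemble [Jo, CP]. The transition across it is of third order for every $v$.

For $v\ne0$ the gap opens at $-y_c$, which is off the unit circle. The curve $\gamma=(1-t)/2t$ of [ST] then lies inside the ungapped phase, where the free energy is analytic. The second order transition arose from keeping the endpoints on the circle.

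## 4. Outlook

We have not treated $\Lambda\to0$, or the ungapped phase, for symbols with poles in $\mathbb C^*$. There the endpoint can reach the real axis within any of the three classes. We expect a bound like (1.3) to persist.

Non-integer exponents and complex parameters are also left open. Step 3 of Proposition 2.3 is holomorphic in the $s_k$, but Lemma 2.2 depends on their ordering on the circle. Finally, the real structure of $B$ suggests an analogue for the orthogonal and symplectic models of [ST].

## Appendix A. Steepest descent contours

Take a balanced configuration, rotated so that $p_3>0$. By (2.4),
$$\Phi(s)=\tfrac{32}3\Lambda s^3\big(1+O(s^2)\big),\qquad|s|\le\tfrac12.\tag{A.1}$$
Fix a small absolute $\delta>0$. Let $\Gamma_{\rm near}$ be the part of $\Gamma_0$ where $|s|\le\delta$ or $|s|\ge1/\delta$. Put
$$R(s)=\operatorname{dist}(s,\{|B|\ge1\}),\qquad d\nu=\frac{|B(s)|\,|ds|}{R(s)},\qquad\beta=\min(1,c\Lambda).$$

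**Lemma A.1.** *There is an adapted contour $\Gamma=\Gamma_{\rm near}\cup\Gamma_{\rm far}$ on which $|B|<1$, with $\Gamma_{\rm far}\subset\{\delta/2\le|s|\le2/\delta\}$, such that*
$$\nu(\Gamma_{\rm far})\le C\beta^{-1}e^{-c\Lambda},\qquad\nu\big(\Gamma_{\rm far}\cap\{|B|\le e^{-Y}\}\big)\le C\beta^{-1}e^{-Y}.\tag{A.2}$$
*The distance from $\Gamma\cap\{|B|\ge e^{-Y}\}$ to the unit circle is bounded below in terms of $Y$ and $\beta$.*

*Proof.* Let $\varphi_0=\Phi(\delta\omega^j)$, so that $\operatorname{Re}\varphi_0\ge9\delta^3\Lambda$. By (A.1), $\Phi$ has an inverse branch $S$ on $|\varphi-\varphi_0|<\beta$, with values near $\delta\omega^j$. Since the critical values of $B$ are real, $S$ continues to any strip $m\pi<\operatorname{Im}\varphi<(m+1)\pi$ that meets this disc. It takes values in the open unit disc there, because $B$ is real on the circle.

From $\varphi_0$ move vertically by at most $\beta/4$, to a point at distance at least $\beta/4$ from the lines $\operatorname{Im}\varphi\in\pi\mathbb Z$. Then move horizontally to $+\infty$. The image under $S$ continues the segment $[0,\delta\omega^j]$ up to a zero of $B$. The resulting arc is simple, because $B$ is injective on it. Adding its reflection in the circle gives $\gamma_j$, which has no net change of argument. The bounds on $|s|$ follow from (A.1).

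On the disc of radius $\beta/4$ about any point of the path, $S$ is univalent, with values in $\{|B|<1\}$. Koebe's theorem gives $R(S(\varphi))\ge\beta|S'(\varphi)|/16$. The same holds for the reflected branch $1/\overline{S(\bar\varphi)}$. So $d\nu\le16\beta^{-1}e^{-\operatorname{Re}\varphi}|d\varphi|$, which proves (A.2). The Schwarz–Pick lemma on the same discs gives the last assertion.

We have $|B|>1$ on $-\Gamma$, so $\Gamma\cap(-\Gamma)=\emptyset$. Suppose two of the three arcs met in the closed unit disc. They would enclose an initial segment of some $-\gamma_l$, contradicting the maximum principle for $B$.

Hence the six arcs $\pm\gamma_j$ are disjoint. They reach the circle alternately at zeros and poles of $B$, where $q$ has opposite signs. As $q$ has exactly six sign changes, each of the six arcs of the circle receives one of them. So $\Gamma$ is adapted. ∎

We now separate the two parts of the contour. We use the following trace norm bound on $L^2(\Gamma_0)$:
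$$\|f\mathsf H\|_1+\|\mathsf Hf\|_1\le C\sum_{m\in\mathbb Z}\ \sup_{e^m\le|s|\le e^{m+1}}|f(s)|.\tag{A.3}$$
It holds by scale invariance, because a cutoff to an interval times a Schwartz convolution is trace class [Si, Ch. 4].

Let $W=\sqrt B\,1_{\Gamma_{\rm near}}$, with the root equal to $1$ at $0$ and $\infty$, and let $\mathsf M=W\mathsf HW$. By (A.1), $W=|W|+O(\delta^2)$. So (2.9) gives $\operatorname{Re}(1+\mathsf M)\ge\frac14$. By (A.3), $\mathsf M-\mathsf H$ is trace class. Taking a Schur complement and letting $\eta\to0$, we obtain
$$\mathcal T=\mathcal T_{\rm near}\det(1+\mathsf N),\qquad\mathcal T_{\rm near}=\det\big[(1+\mathsf H)^{-1}(1+\mathsf M)\big].\tag{A.4}$$
Here $\mathsf N$ acts on $\Gamma_{\rm far}$, with kernel $g^{\rm near}(a,b)B(b)/2\pi$, where
$$g^{\rm near}(a,b)=\frac1{a+b}-\frac1{2\pi}\int\frac{W(u)}{a+u}\Big[(1+\mathsf M)^{-1}\frac{W}{b+\cdot}\Big](u)\,du.$$

For $a,b\in\Gamma$ we have $|a+b|\ge\max(R(a),R(b))$. In particular $\int_{\Gamma_{\rm near}}|a+u|^{-2}|du|\le C/R(a)$. Therefore
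$$|g^{\rm near}(a,b)|\le\frac{C}{\sqrt{R(a)R(b)}},\qquad|\det(1+\mathsf N)-1|\le\sum_{m\ge1}\frac{m^{m/2}}{m!}\big(C\nu(\Gamma_{\rm far})\big)^m.\tag{A.5}$$
The second bound is Hadamard's inequality applied to the Fredholm series.

## Appendix B. The expansion at large $\Lambda$

By (A.2) and (A.5), $\det(1+\mathsf N)=1+O(e^{-c\Lambda})$. It remains to study $\mathcal T_{\rm near}$.

Put $h=\Lambda^{-1/3}$. Use the coordinates $s=hu$ near $0$ and $s=1/(hu)$ near $\infty$. The substitutions $f\mapsto\sqrt h\,f(hu)$ and $f\mapsto f(1/hu)/(\sqrt h\,u)$ are unitary. They turn $\mathsf M$ into the operator on $L^2(\Gamma_0)^2$ with kernel
$$\frac{W_i(u)W_j(u')}{2\pi}\times\begin{cases}1/(u+u'),&i=j,\\ h/(1+h^2uu'),&i\ne j,\end{cases}\qquad i,j\in\{0,\infty\}.$$
Here
$$W_0(u)=1_{|u|\le\delta/h}\,\exp\Big(-u^3\sum_{m\ge3\text{ odd}}\frac{\bar p_m}{m\Lambda}(hu)^{m-3}\Big),$$
and $W_\infty$ is the same with $p_m$ in place of $\bar p_m$.

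Treat the ratios $p_m/\Lambda$ as fixed, and expand in $h$. The leading term of $W_i$ is $e(u)=\exp(-16u^3/3)$. The coefficient of $h^j$ vanishes for odd $j$. For even $j$ it is $u^j$ times a function of $u^3$. By Cauchy's estimate on $|h|\le2\delta/|u|$, the remainder of order $h^m$ is at most $C_m(h|u|)^me^{-4|u|^3}$.

Expand the off-diagonal kernel as $\sum_j(-1)^jh^{2j+1}(uu')^j$. This is a sum of rank one operators, convergent because $|hu|\le\delta$. With (A.3), we obtain in trace norm
$$\mathsf M=\mathsf M_0+\sum_{j=1}^{m-1}h^j\mathsf M_j+O(h^m),\qquad\mathsf M_0=e\mathsf He\oplus e\mathsf He.$$
For $j\ge1$, $\mathsf M_j$ is trace class and polynomial in the ratios $p_l/\Lambda$ and $\bar p_l/\Lambda$ with $l\le j+3$. Also $\|(1+\mathsf M_0)^{-1}\|\le2$, by (2.9).

The unitary map $(f_0,f_\infty)\mapsto(f_0(\omega\,\cdot),-f_\infty(\omega\,\cdot))$ conjugates $\mathsf M_j$ to $(-\omega)^j\mathsf M_j$. Since $-\omega$ is a primitive sixth root of unity, the expansion of
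$$\Theta=\det\big[(1+\mathsf M_0)^{-1}(1+\mathsf M)\big]$$
contains only powers of $h^6=\Lambda^{-2}$. Thus
$$\log|\Theta|=\sum_{g=1}^{L-1}P_g\Lambda^{-2g}+O(\Lambda^{-2L}),$$
with $P_g$ as in Theorem 2.4.

Let $E(\eta)$ be the determinant of $1+e\mathsf He$ restricted to $|u|\ge\eta$. Restoring the cutoff in (A.4) gives
$$\mathcal T_{\rm near}=\Theta\,\lim_{\eta\to0}\frac{E(\eta/h)^2}{\mathcal D_\eta[1]}.$$
By scale invariance, $E(\lambda\eta)$ is obtained from $E(\eta)$ by replacing $e(u)$ with $e(\lambda u)$. By (A.3), this is a trace class perturbation, continuous in $\lambda$. So $E(\lambda\eta)/E(\eta)$ has a nonzero limit as $\eta\to0$. The limit is continuous and multiplicative in $\lambda$, so its modulus is a power of $\lambda$.

Consequently $|\mathcal T_{\rm near}|=C_0\Lambda^{a_0}|\Theta|$, with universal constants $C_0$ and $a_0$. The example (2.11) forces $a_0=-1/12$ and $C_0=e^{\zeta'(-1)}$. This proves Theorem 2.4 for large $\Lambda$.

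## Appendix C. The bounds at intermediate $\Lambda$

Fix $0<\Lambda_1<\Lambda_2$. We must show that $c\le|\mathcal T|\le C$ when $\Lambda_1\le\Lambda\le\Lambda_2$, whatever the value of $n$. In this appendix, constants depend on $\Lambda_1$ and $\Lambda_2$.

Let $\mathfrak C$ be the set of balanced configurations of distinct points with $\Lambda_1/2\le\Lambda\le2\Lambda_2$. It is enough to treat distinct points, by continuity and (2.3). On $\mathfrak C$, (A.3) bounds $\|\mathsf M-\mathsf H\|_1$, so $c\le|\mathcal T_{\rm near}|\le C$. The upper bound now follows from (A.4) and (A.5).

For the lower bound, we show that a very small $\mathcal T$ could be driven to zero through balanced configurations.

### C.1. A bound for the resolvent

Since $\det V\ne0$, the space $\mathcal V$ contains no nonzero triple of degree less than $n$. So $\dim\mathcal V=2$, and $J\ne0$ for every basis. Put
$$\|F\|=\sup\big\{|F_j(s^2)/\Pi(s)|:\ j=0,1,2,\ s\in\Sigma_j,\ |B(s)|\le1\big\}.$$
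Choose a basis with $\|F\|=\|G\|=1$ and $\|aF+bG\|\ge\max(|a|,|b|)$. Write $\hat F=F/\sqrt A$.

If $|B(s)|=1$, then $s$ and $-s$ lie in different sectors. So two of the $|F_j(s^2)|$ are at most $|\Pi(s)|$, and the third is at most $2|\Pi(s)|$. Apply the maximum principle to $F_j(s^2)/\Pi(-s)$ on $\{|B|<1\}$. Whenever $|B(s)|\le1$, we obtain
$$|\hat F_j(s^2)|^2\le\frac4{|B(s)|}\ \text{ for all }j,\qquad|\hat F_j(s^2)|^2\le|B(s)|\ \text{ if }s\in\Sigma_j.\tag{C.1}$$
The same holds for $G$. In particular $|J|\le4$.

For $a,b\in\Gamma_{\rm far}$, the functions $\psi_F,\psi_G$ are bounded on the disc of radius $R(a)$ about $a$. So the numerator of (2.7) is at most $C\min(1,|a-b|/R(a))$. Also $|a+b|\ge R(a)$ and $|a-b|+|a+b|\ge\delta$. By symmetry in $a$ and $b$,
$$|g_B(a,b)|\le\frac{C}{|J|\sqrt{R(a)R(b)}}.$$

Eliminating the near variables from (2.8) shows that $g_B$ is the resolvent kernel of $\mathsf N$. Conjugate $\mathsf N$ by $\sqrt R$ and let it act on $L^2(\nu)$. By (A.5), its Hilbert–Schmidt norm and the integral of its diagonal are bounded. The inverse of $1+\mathsf N$ has norm at most $C/|J|$.

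So only boundedly many eigenvalues of $1+\mathsf N$ lie in $|z|<1/2$, and each has modulus at least $c|J|$. The product formula for the regularized determinant gives, for some constant $\alpha>0$,
$$|J|\le C|\mathcal T|^\alpha.\tag{C.2}$$

### C.2. A differential identity

Write $\partial_k=\partial/\partial x_k$, and let primes on triples denote $d/dx$. We claim that
$$\hat F'\wedge\hat G'=-J\Big[\sum_k\frac{\partial_k\log\mathcal T}{x-x_k}+\frac{\Phi'(s)^2}{16x}\Big].\tag{C.3}$$

The rational function $(F'\wedge G')/(F\wedge G)$ does not depend on the basis, and it vanishes at infinity. Let $s_k\in\Sigma_j$. Choose a basis with $F=(x-x_k)H$. By Cramer's rule, $H_j(x)$ is proportional to $\det V$ evaluated at $x_k=x$. Since $G_j(x_k)=0$, the residue at $x_k$ is
$$\frac{H\wedge G'}{H\wedge G}=\sum_{l\ne k}\frac1{x_k-x_l}-\frac{H_j'}{H_j}=-\partial_k\log\frac{\det V}{\Delta(x)}.$$

Passing to $\hat F,\hat G$ subtracts $\frac14(A'/A)^2$ from the ratio. Insert (2.10) and symmetrize in $k,l$. The terms not involving $\mathcal T$ add up to
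$$\sum_{k,l}\frac{x-x_k-x_l}{4s_ks_l(x-x_k)(x-x_l)}=\frac{4\bar p_1^{\,2}-\Phi'(s)^2}{16x}.$$
Since $p_1=0$, this proves (C.3).

### C.3. The gradient is large

**Lemma C.1.** *There are $m_0$ and $c>0$ such that every configuration in $\mathfrak C$ with $|J|\le c$ satisfies*
$$\max_{1\le m\le m_0}\Big|\sum_kx_k^{-m}\partial_k\log\mathcal T\Big|\ge\frac c{|J|}.$$

*Proof.* Otherwise there is a sequence in $\mathfrak C$ along which $J\to0$ and $J\sum_kx_k^{-m}\partial_k\log\mathcal T\to0$ for every $m\ge1$. We pass to subsequences freely.

The sets $\{x_k\}\cup\{e^{2i\tau_j}\}$ converge to a compact subset $\mathcal E$ of the circle. By (2.4), $\mathcal E$ is finite outside every neighbourhood of three points, so it is countable. By (2.5), $\log|B|$ is locally uniformly bounded off $\mathcal E$.

By (C.1), $\hat F$ and $\hat G$ then converge locally uniformly on the complement of $\mathcal E$ in the sphere. This complement is connected. The limits $\hat F_\infty,\hat G_\infty$ are defined locally up to a common sign.

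*The limits are linearly independent.* Suppose that a fixed nontrivial combination $H$ of $F$ and $G$ has $\hat H\to0$. Its norm lies between two positive constants. Also $\psi_H/\sqrt s\to0$ locally uniformly off the unit circle.

Apply Cauchy's formula, with the jump (2.6), on an annulus about the circle. For $a$ near the circle with $|B(a)|\le1$, it gives
$$|\psi_H(a)|\le o(1)+C\int_{\Gamma_{\rm far}}|\psi_H|\,d\nu.$$
By Lemma A.1, the part with $|B|\ge e^{-Y}$ contributes $o(1)$, and the rest contributes $O(e^{-Y})$. Since $Y$ is arbitrary, $\|H\|\to0$. This is a contradiction.

*The limits have a constant direction.* Since $J\to0$, we have $\hat F_\infty\wedge\hat G_\infty=0$. So $\hat G_\infty=f\hat F_\infty$ with $f$ meromorphic and nonconstant. By (C.3), every Taylor coefficient of $\hat F_\infty'\wedge\hat G_\infty'=f'\,\hat F_\infty'\wedge\hat F_\infty$ at $0$ vanishes.

Hence both limits are scalar multiples of one constant vector $(c_0,c_1,c_2)$ with sum zero. Some nontrivial combination $H$ therefore has the limit $f_0\cdot(c_0,c_1,c_2)$, with $f_0\not\equiv0$ and $f_0(0)=0$. At most one $c_j$ is zero.

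*This is impossible.* For $x\in\mathbb C^*$, take the root $s$ of $x$ with $|B(s)|\le1$, and let $s\in\Sigma_j$. Put $U(x)=-\log|B(s)|$ if $c_j\ne0$, and $U(x)=\log|B(s)|$ if $c_j=0$. Near a point where $|B|=1$, the two roots lie in different sectors. So there $U$ is either harmonic or the absolute value of a harmonic function.

Thus $U$ is subharmonic off the $x_k$. Along the sequence it is locally uniformly bounded and Lipschitz on $\mathbb C^*\setminus\mathcal E$. It converges to a subharmonic function $U_\infty$ that is bounded near $0$.

By (C.1), $\min_{c_j\ne0}|\hat H_j|^2\le Ce^{-U}$. So $\log|f_0|^2+U_\infty$ is subharmonic and bounded above on $\mathbb C^*\setminus\mathcal E$. A closed countable set is removable, so this function is constant. It tends to $-\infty$ at $0$, which forces $f_0\equiv0$. ∎

### C.4. Descent

Move the points $s_k=e^{i\vartheta_k}$ along the circle. By (2.10), the phase of $\mathcal T$ is locally constant, since conjugating $V$ amounts to rescaling its rows and reversing each block of columns. So Lemma C.1 is a statement about derivatives of $\log|\mathcal T|$ along real vector fields $v(\vartheta)\partial_\vartheta$. Here $v$ is a trigonometric polynomial of period $\pi$ and degree at most $2m_0+2$.

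Among such fields with coefficient vector of length one, choose the one along which $\log|\mathcal T|$ decreases fastest. Add the Möbius field that keeps $p_1=0$. By (2.3) and Lemma 2.2, this correction is bounded. It does not change the derivative of $|\mathcal T|=D_K/\mathcal Z(w)$, again by (2.3).

As long as the configuration lies in $\mathfrak C$ and $|\mathcal T|$ is small, (C.2), Lemma C.1 and Lemma 2.2 give, along the resulting flow,
$$\frac{d}{d\tau}|\mathcal T|^\alpha\le-c,\qquad\Big|\frac{d\Lambda}{d\tau}\Big|\le C.$$

Suppose we start with $\Lambda\in[\Lambda_1,\Lambda_2]$ and with $|\mathcal T|$ below a sufficiently small constant. Then $\mathcal T$ reaches $0$ before $\Lambda$ can leave $[\Lambda_1/2,2\Lambda_2]$. Up to and including that time, the flow acts by diffeomorphisms of the circle that commute with $s\mapsto-s$. So the final configuration is balanced.

This contradicts Proposition 2.3. Hence $|\mathcal T|\ge c$, and the proof of Theorem 2.4 is complete. ∎

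## References

[ACKM] J. Ambjørn, L. Chekhov, C. Kristjansen, Yu. Makeenko, Matrix model calculations beyond the spherical limit, *Nucl. Phys. B* 404 (1993).

[BBD] J. Baik, R. Buckingham, J. DiFranco, Asymptotics of Tracy–Widom distributions and the total integral of a Painlevé II function, *Comm. Math. Phys.* 280 (2008).

[BCMS] S.-S. Byun, C. Charlier, P. Moreillon, N. Simm, Precise large deviations in geometric last passage percolation, arXiv:2510.17470.

[BG] G. Borot, A. Guionnet, Asymptotic expansion of β matrix models in the one-cut regime, *Comm. Math. Phys.* 317 (2013).

[BO] A. Borodin, A. Okounkov, A Fredholm determinant formula for Toeplitz determinants, *Integral Equations Operator Theory* 37 (2000).

[BR] J. Baik, E. Rains, Algebraic aspects of increasing subsequences, *Duke Math. J.* 109 (2001).

[BS] A. Böttcher, B. Silbermann, Toeplitz matrices and determinants with Fisher–Hartwig symbols, *J. Funct. Anal.* 63 (1985).

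[CP] F. Colomo, A. Pronko, Thermodynamics of the six-vertex model in an L-shaped domain, *Comm. Math. Phys.* 339 (2015).

[Da] K. M. Day, Toeplitz matrices generated by the Laurent series expansion of an arbitrary rational function, *Trans. Amer. Math. Soc.* 206 (1975).

[DIK] P. Deift, A. Its, I. Krasovsky, Asymptotics of the Airy-kernel determinant, *Comm. Math. Phys.* 278 (2008).

[Ed] A. Edrei, On the generating function of a doubly infinite, totally positive sequence, *Trans. Amer. Math. Soc.* 74 (1953).

[EG] A. Eremenko, A. Gabrielov, Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry, *Ann. of Math.* 155 (2002).

[EJ] E. Emrah, C. Janjigian, Large deviations for some corner growth models with inhomogeneity, arXiv:1509.02234.

[Ge] I. Gessel, Symmetric functions and P-recursiveness, *J. Combin. Theory Ser. A* 53 (1990).

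[GKL] A. Guionnet, K. Kozlowski, A. Little, Asymptotic expansion of the partition function for β-ensembles with complex potentials, arXiv:2411.10610.

[GZ] A. Guionnet, O. Zeitouni, Large deviations asymptotics for spherical integrals, *J. Funct. Anal.* 188 (2002).

[Jo] K. Johansson, Shape fluctuations and random matrices, *Comm. Math. Phys.* 209 (2000).

[Ok] A. Okounkov, Infinite wedge and random partitions, *Selecta Math.* 7 (2001).

[Ro] M. S. Robertson, A representation of all analytic functions in terms of functions with positive real part, *Ann. of Math.* 38 (1937).

[Si] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, 2005.

[ST] L. Santilli, M. Tierz, Exact equivalences and phase discrepancies between random matrix ensembles, arXiv:2003.10475.

[TW] C. Tracy, H. Widom, Fredholm determinants and the mKdV/sinh-Gordon hierarchies, *Comm. Math. Phys.* 179 (1996).
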